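# NONCONVERGENCE AND WORST-CASE COMPLEXITY OF A CLASS OF TRUST REGION ALGORITHMS FOR OPTIMIZATION WITH LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conn, Gould and Toint proved global convergence for trust region algorithms for bound constrained problems that are built on the first local minimizer of a quadratic model along the projected gradient path. This paper examines the same algorithms, without scaling, when the box is replaced by a polytope. An example in four variables shows that, with exact Hessians and exact minimization on the face of the Cauchy point, every limit point can be noncritical. A test on the length of the step restores convergence when the Hessian approximations are bounded and the constraints active at the Cauchy point are kept active. For $\ell$ inequalities in a fixed dimension $n\ge3$, the worst-case number of iterations needed to find an $\varepsilon$-critical point is then of exact order $\ell^{\lfloor n/2\rfloor}+\ell^{\lfloor (n-1)/2\rfloor}\varepsilon^{-2}$. In variable dimension, exponentially many iterations can be needed on convex quadratic programs whose Hessian is arbitrarily close to the identity.

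**Key words.** trust regions, generalized Cauchy point, linear constraints, worst-case complexity

## 1. Introduction

The generalized Cauchy point was introduced by Conn, Gould and Toint [9] for problems with simple bounds. It is found by following the projection of the steepest descent ray onto the feasible box as far as the first local minimizer of a quadratic model. The model may then be reduced further on the face of the box that has been reached. This device is part of widely used software, such as L-BFGS-B [4]. Its definition makes sense on any polytope, and [9] ends by proposing an extension of the framework to linear constraints.

Extensions were soon obtained, in [16], [3] and [8] among others, but with a different Cauchy point, defined by conditions of Goldstein or Armijo type. Such conditions guarantee a model decrease that does not depend on the shape of the feasible set. They therefore lead to bounds of order $\varepsilon^{-2}$ on the number of iterations needed to find an $\varepsilon$-critical point (see [7] for this argument in a closely related setting). The procedure in [11] similarly follows the projected path up to a prescribed steplength. Much less is known about the original rule. Its linesearch analogue, Curry's steplength, was analysed by McCormick and Tapia [12] and by Phelps [14] for restricted classes of sets, among them polyhedra with orthogonal constraint normals.

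We determine here how far the original rule can be carried on polytopes. We consider the algorithms of [9] with identity scaling and with steps that keep active the constraints that are active at the Cauchy point. All our examples use exact Hessians, and an initial trust region large enough to be inactive.

We first show that the global convergence theorem of [9] does not extend. For a quartic polynomial on a polytope with six facets in $\mathbf R^4$, exact minimization of the model on the face of the Cauchy point drives the iterates to a cycle of two noncritical points. This happens for an open set of starting points. The examples of nonconvergence due to Powell [15] and Yuan [17] rely, respectively, on unbounded Hessian approximations and on accepting every step that reduces the objective. Neither mechanism is present here.

We then show that the minimization on the face is responsible. With bounded Hessian approximations, a simple test on the step, which the Cauchy step always satisfies, restores convergence on every polytope. We bound the number of iterations independently of the angles of the polytope, and prove a matching lower bound in each fixed dimension $n\ge 3$. With $\ell$ inequalities, the exact order is
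$$\ell^{\lfloor n/2\rfloor}+\ell^{\lfloor (n-1)/2\rfloor}\varepsilon^{-2}.$$

Finally, for $n=5,9,13,\dots$, we construct convex quadratic programs with $2n-2$ inequalities and condition number arbitrarily close to one, on which each of these algorithms takes $2^{(n-1)/2}-1$ iterations.

Our lower bounds use a family of deformed products [1] due to Bach, Disser, Huiberts and Mosis [2]. These authors obtained an exponential bound for active set methods that change one constraint at a time and *maximize* a convex function. We also borrow two ideas. One is to rescale a polytope so that a projection path follows a two-dimensional shadow, as Gärtner, Jaggi and Maria [10] did to produce a single path with exponentially many pieces. The other is to patch local models together to obtain $\varepsilon^{-2}$ iterations, as in [6]. These works do not address the effect studied here, which is that each search stops long before its path has made useful progress.

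The algorithms are described in § 2 and analysed in § 3. Section 4 discusses the scope of the results.

## 2. An algorithm for linearly constrained optimization

The problem is
$$\min_{x\in C} f(x),\tag{1}$$
under the following assumption.

(AS.1) The set $C\subset\mathbf R^n$, $n\ge2$, is a polytope with nonempty interior and at most $\ell$ facets.

All norms are Euclidean. We write $F(x)$ for the smallest face of $C$ containing $x$, and count $C$ itself as a face. The orthogonal projector onto the subspace parallel to a face $G$ is denoted by $\Pi_G$. The projection $P[x]$ of $x$ onto $C$ is the point $y\in C$ for which
$$(y-x)^T(z-y)\ge0\quad\text{for every vertex } z \text{ of } C.\tag{2}$$

At an iterate $x_k\in C$, with $g_k=\nabla f(x_k)$ and a symmetric matrix $B_k$, the model is
$$m_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12s^TB_ks.\tag{3}$$
We speak of *exact Hessians* when $B_k=\nabla^2f(x_k)$.

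(AS.2) The function $f$ is twice continuously differentiable near $C$. For some $L\ge1$, we have $\|\nabla^2f(x)\|\le L$ on $C$ and $\|B_k\|\le L$ for all $k$.

For $t\ge0$, let
$$d_k(t)=P[x_k-tg_k]-x_k,\qquad q_k(t)=m_k(x_k+d_k(t)),\qquad h_k=\|d_k(1)\|.\tag{4}$$
The quantity $h_k$ is the criticality measure of [9]. It is a continuous function of $x_k$ and vanishes exactly at critical points. We call $x_k$ *$\varepsilon$-critical* if $h_k<\varepsilon$. It is standard (see [5] and [16]) that $\|d_k(t)\|$ is nondecreasing, that $\|d_k(t)\|/t$ is nonincreasing, and that
$$g_k^Td_k(t)\le-\|d_k(t)\|^2/t\qquad(t>0).\tag{5}$$

The points that project into the relative interior of a face $G$ form a convex set, on which $P$ is the orthogonal projection onto the affine hull of $G$. The half-line $t\ge0$ therefore splits into finitely many intervals, each associated with a face $G$, in whose interior
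$$d_k'(t)=-\Pi_Gg_k,\qquad \Pi_G\,(d_k(t)+tg_k)=0.\tag{6}$$

Let $h_k>0$, and let $t_k^C>0$ be the first local minimizer of $q_k(t)$ subject to $\|d_k(t)\|\le\nu\Delta_k$. Here $\Delta_k$ is the trust region radius and $\nu>0$ is a constant. The *generalized Cauchy point* is
$$x_k^C=x_k+d_k(t_k^C).$$

On a polytope the path may rest at a vertex and then move again, so this minimizer need not be strict. One might prefer to search beyond such pauses. We therefore allow $t_k^C$ to be *any* constrained local minimizer such that $q_k$ is nonincreasing on $[0,t_k^C]$. Our results hold for every such choice, except for the one lower bound in Corollary 8 where the first minimizer is specified.

The step $s_k$ must satisfy
$$f(x_k)-m_k(x_k+s_k)\ge\beta_1[f(x_k)-m_k(x_k^C)],\tag{7}$$
$$\|s_k\|\le\beta_2\Delta_k,\tag{8}$$
$$x_k+s_k\in F(x_k^C),\tag{9}$$
where $\beta_1\in(0,1]$ and $\beta_2\ge\nu$. These are conditions (12), (13) and (155) of [9]. The *Cauchy step* $s_k=x_k^C-x_k$ satisfies all three. Any method that continues to reduce the model from $x_k^C$ satisfies (7) with $\beta_1=1$.

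Given constants $0<\mu<\eta<1$ and $0<\gamma_0\le\gamma_1<1\le\gamma_2$, the algorithm is as follows.

*Step 0.* Choose $x_0\in C$ and $\Delta_0>0$, and set $k=0$.

*Step 1.* Stop if $h_k=0$. Otherwise choose $B_k$, and compute $x_k^C$ and a step satisfying (7)–(9).

*Step 2.* Form the ratio
$$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{f(x_k)-m_k(x_k+s_k)}.$$
Set $x_{k+1}=x_k+s_k$ if $\rho_k>\mu$, and $x_{k+1}=x_k$ otherwise.

*Step 3.* Choose $\Delta_{k+1}/\Delta_k$ in $[1,\gamma_2]$ if $\rho_k\ge\eta$, in $[\gamma_1,1]$ if $\mu<\rho_k<\eta$, and in $[\gamma_0,\gamma_1]$ if $\rho_k\le\mu$. Increase $k$ and return to Step 1.

An iteration is *successful* if $\rho_k>\mu$ and *very successful* if $\rho_k\ge\eta$. When $C$ is a box, this is the method of [9] with scaling matrices equal to the identity, and Theorems 8 and 11 of that paper show that $h_k\to0$ under (AS.2).

## 3. Convergence and complexity analysis

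The analysis has four parts. We show that the algorithm can fail, and then that a safeguard repairs it and yields a complexity bound. We next prove that this bound is sharp. The last part treats convex quadratic programs.

### 3.1. Failure of global convergence

Our example concerns the most natural choice of step.

**THEOREM 1.** *Let $\nu\Delta_0\ge2$. Assume that exact Hessians are used, and that $s_k$ is a global minimizer of the model subject to (8) and (9). Then there are a polytope in $\mathbf R^4$ with six facets, a polynomial $f$ of degree four, and a nonempty open set of starting points with the following property. From each of these starting points, every iteration is very successful and the iterates have exactly two limit points, neither of which is critical.*

*Proof.* Let $C$ be defined by
$$x_3\ge0,\qquad x_1\pm2x_2+x_3\ge0,\qquad x_1+3x_3\le2,\qquad0\le x_4\le1,$$
where subscripts on $x$ denote components throughout this proof. This set is the product of $[0,1]$ and the tetrahedron with vertices $0$, $(2,\pm1,0)$ and $(-1,0,1)$. Write
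$$u=\tfrac14(x_1+2x_2),\qquad v=\tfrac14(x_1-2x_2),\qquad a=x_4,$$
so that $(x_1,x_2)=u\,(2,1)+v\,(2,-1)$. With $\kappa=1-\eta$ and $\alpha(a)=a^2(3-\kappa-a)$, define
$$f=\alpha(a)\,v+\alpha(1-a)\,u+\tfrac18x_3+\tfrac12(u-v)^2+\tfrac13(u+v)^3.\tag{10}$$
Both $C$ and $f$ are invariant under the isometry that exchanges $u$ with $v$ and $a$ with $1-a$.

Consider an iteration that starts, with $\nu\Delta\ge 2$, at the point $x$ given by
$$(u,v,x_3,a)=(0,\delta,0,1),\tag{11}$$
where $\delta>0$ is small. The partial derivatives of (10) at this point are
$$f_u=-\delta+\delta^2,\qquad f_v=2-\kappa+\delta+\delta^2,\qquad f_{x_3}=\tfrac18,\qquad f_a=(3-2\kappa)\delta,$$
and the model is
$$\begin{aligned}m={}&(2-\kappa)v+(3-2\kappa)(a-1)v-\kappa\delta(a-1)^2+\tfrac18x_3\\&+\tfrac12(u-v)^2+\delta(u+v)^2-\delta^2(u+v)+\tfrac13\delta^3.\end{aligned}$$
On the face $G=\{v=x_3=0,\ 0\le u\le1,\ 0\le a\le1\}$, this reduces to
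$$m=-\kappa\delta(a-1)^2+(\tfrac12+\delta)u^2-\delta^2u+\tfrac13\delta^3.\tag{12}$$

We now follow the projected path. Let $g=\nabla f(x)$. Since $\|\nabla u\|^2=\|\nabla v\|^2=5/16$ and $\nabla u^T\nabla v=-3/16$, the projection of $x-tg$ onto the half-space $x_3\ge0$ has $x_3=0$ and
$$u=\frac{3f_v-5f_u}{16}\,t,\qquad v=\delta-\frac{5f_v-3f_u}{16}\,t,\qquad a=1-tf_a.$$
This point is feasible, and hence equal to $P[x-tg]$, until $v$ vanishes at a time $t_1=O(\delta)$. On $[0,t_1)$ we have
$$q'(t)=-\tfrac5{16}(2-\kappa)^2+O(\delta)<0.$$
At $t_1$ the path is in the relative interior of $G$, with $u=\frac35\delta+O(\delta^2)$ and $a=1-O(\delta^2)$.

For $t$ slightly larger than $t_1$, let $y$ be the orthogonal projection of $x-tg$ onto the plane of $G$. Then $y\in G$ and
$$y-(x-tg)=\beta\,(1,-2,1,0)+(\tfrac t8-\beta)\,(0,0,1,0),$$
where $\beta=-\frac45v(x-tg)$ is positive and tends to zero as $t\downarrow t_1$. The right-hand side is thus a nonnegative combination of the inward normals of the two constraints active on $G$, so $y=P[x-tg]$. On this piece, $u'=-f_u/5$ and $a'=-f_a$. Hence (12) gives
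$$q'(t_1+)=\tfrac3{25}\delta^2+O(\delta^3)>0.$$
It follows that $t^C=t_1$ is a strict local minimizer and that $F(x^C)=G$.

The function (12) has a single local minimizer on $G$, namely
$$(u,v,x_3,a)=(\delta',0,0,0),\qquad\delta'=\frac{\delta^2}{1+2\delta}.\tag{13}$$
Its distance from $x$ is less than $2$, so it is the trial point. The predicted decrease is $2\delta+O(\delta^2)$ and the actual decrease is $(2-\kappa)\delta+O(\delta^2)$. Therefore
$$\rho=\tfrac12(1+\eta)+O(\delta)>\eta$$
for all sufficiently small $\delta$. The step is accepted and the radius does not decrease.

The point (13) is the mirror image of (11) with $\delta$ replaced by $\delta'<\delta$. By induction, all iterations are very successful and the limit points are $(0,0,0,1)$ and $(0,0,0,0)$. At each of them, the derivative of $f$ in the feasible direction $(-1,0,1,0)$ is $\frac18-\frac14(2-\kappa)<0$. Neither is critical.

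Finally, fix a small $\delta$ and start from a point close to (11) at which $u$, $x_3$ and $1-a$ are positive. These points form an open subset of $C$. Until $v$ vanishes, the path is again the projection of the ray onto $x_3\ge0$, and by then it has reached $x_3=0$. The strict inequalities above persist, so the Cauchy face is again $G$. Every global minimizer of the model on $G$ is close to (13). Since $\partial m/\partial a>0$ there, such a minimizer has $a=0$, with $u$ small and positive. The first iteration is thus very successful and ends at the mirror image of a point of the form (11). □

### 3.2. An upper bound on the number of iterations

In Theorem 1 the Cauchy decrease tends to zero although $h_k$ and $\Delta_k$ do not. The sufficient decrease property of [9, Lemma 5] is therefore lost. The following weaker statement survives.

**LEMMA 2.** *Assume that* (AS.1)–(AS.2) *hold and that $h_k>0$. Let $d=x_k^C-x_k$. Then $d\ne0$ and*
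$$f(x_k)-m_k(x_k^C)\ge\tfrac12h_k\min[\|d\|,\,h_k/L].\tag{14}$$
*If $\|d\|<\nu\Delta_k$, then also*
$$\|\Pi_{F(x_k^C)}\,g_k\|\le L\|d\|.\tag{15}$$

*Proof.* The monotonicity properties stated before (5) give $\|d_k(t)\|\ge\min[1,t]\,h_k$, so $d\neq0$. For $0<t\le1/L$, inequality (5) yields
$$f(x_k)-q_k(t)\ge\frac{\|d_k(t)\|^2}{2t}\ge\tfrac12h_k\|d_k(t)\|.$$
This proves (14) when $t_k^C\le1/L$. Otherwise (14) follows from $q_k(t_k^C)\le q_k(1/L)$ and $\|d_k(1/L)\|\ge h_k/L$.

Now let $G$ be the face associated with the values of $t$ just beyond $t_k^C$. It contains $x_k^C$, and hence $F(x_k^C)$. If the trust region is inactive, (6) gives
$$0\le q_k'(t_k^C+)=-\|\Pi_Gg_k\|^2-d^TB_k\Pi_Gg_k.$$
Thus $\|\Pi_Gg_k\|\le L\|d\|$, which implies (15). □

A search that stops early therefore ends on a face along which $f$ is nearly level. In Theorem 1 the iterate then travels a long way on this face for almost no gain. We now exclude such steps.

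(AS.3) There is a constant $\theta>0$ such that, for all $k$,
$$f(x_k)-m_k(x_k+s_k)\ge\theta\,h_k\min[\|s_k\|,\,h_k].\tag{16}$$

By (14), the Cauchy step satisfies (16) with $\theta=1/(2L)$. The assumption can thus be enforced without knowing $L$: one tests (16) with any fixed constant, and takes the Cauchy step when the test fails.

Let $N(\ell,n)$ be the largest number of nonempty faces of an $n$-dimensional polytope with at most $\ell$ facets. Clearly $N(\ell,n)\le2^\ell$. McMullen's upper bound theorem [13] gives $N(\ell,n)=O(\ell^{\lfloor n/2\rfloor})$ for fixed $n$.

**THEOREM 3.** *Assume that* (AS.1)–(AS.3) *hold. Let $\varepsilon\in(0,1]$ and $\Phi=f(x_0)-\min_Cf$. If $h_k\ge\varepsilon$ for $k=0,\dots,T-1$, then*
$$T\le c_1\left[N(\ell,n)+n^{3/2}N(\ell,n-1)\,\frac{1+\Phi}{\varepsilon^2}\right],\tag{17}$$
*where $c_1$ depends only on $L$, $\theta$, $\Delta_0$ and the constants of the algorithm.*

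*Proof.* We may assume that $\theta\le\beta_1/(2L)$. Put $r_k=\max[\|s_k\|,\|x_k^C-x_k\|]$. For $k<T$, relations (7), (14) and (16) give
$$f(x_k)-m_k(x_k+s_k)\ge\theta\varepsilon\min[r_k,\varepsilon].\tag{18}$$

We first bound the radius from below. The model error at $x_k+s_k$ is at most $L\|s_k\|^2$. By (8) and (18), iteration $k$ is therefore very successful whenever $\beta_2\Delta_k\le(1-\eta)\theta\varepsilon/L$. Hence
$$\Delta_k\ge c_2\varepsilon\quad(k\le T),\qquad c_2=\min\left[\Delta_0,\frac{\gamma_0(1-\eta)\theta}{\beta_2L}\right].$$
If $S$ of the first $T$ iterations are successful, it follows that $c_2\varepsilon\le\Delta_0\gamma_2^S\gamma_1^{T-S}$. Thus $T$ is at most a constant multiple of $S+1+\log(1/\varepsilon)$, and it suffices to bound $S$.

Define
$$r=\varepsilon\min\left[\nu c_2,\frac{\mu\theta}{3L}\right]\le\varepsilon,\qquad D=\mu\theta\varepsilon r.$$
Call a successful iteration $k<T$ *long* if $r_k\ge r$, and *short* otherwise. A long iteration reduces $f$ by at least $D$, so there are at most $\Phi/D$ of them.

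For a short iteration, write $F_k=F(x_{k+1})$. Then (15) applies, and $F_k\subseteq F(x_k^C)$ by (9). Together with (18), this gives
$$f(x_k)-f(x_{k+1})\ge\mu\theta\varepsilon\|s_k\|,\qquad\|\Pi_{F_k}\nabla f(x_{k+1})\|\le2Lr.\tag{19}$$
The second inequality and Taylor's theorem show that
$$f(x_{k+1})-f(y)\le\tfrac52Lr\|y-x_{k+1}\|<\mu\theta\varepsilon\|y-x_{k+1}\|\tag{20}$$
for all $y\in F_k$ with $0<\|y-x_{k+1}\|\le r$.

We claim that, for short iterations $i<j$,
$$f(x_{i+1})-f(x_{j+1})<D\quad\Longrightarrow\quad\|x_{j+1}-x_{i+1}\|<r\ \text{ and }\ F_i\ne F_j.\tag{21}$$
Indeed, the hypothesis excludes long iterations between $i$ and $j$. Summing the first part of (19) then yields
$$\mu\theta\varepsilon\|x_{j+1}-x_{i+1}\|\le f(x_{i+1})-f(x_{j+1})<D.$$
The two points are therefore less than $r$ apart, and they are distinct because $f$ has decreased. If $F_i=F_j$, the first of these inequalities contradicts (20). This proves (21).

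A face of diameter at most $r$ can occur as $F_k$ only once. For if $F_i=F_j$ were such a face, (20) would imply the hypothesis of (21). These faces account for at most $N(\ell,n)$ short iterations.

To count the other short iterations, cover $[\min_Cf,f(x_0)]$ by at most $1+\Phi/D$ half-open intervals of length $D$. Consider the short iterations $k$ for which $f(x_{k+1})$ lies in one given interval and $F_k$ has diameter greater than $r$. By (21), their faces are distinct, and their points $x_{k+1}$ are within distance $r$ of one of them, $\bar x$ say. Each $F_k$ contains a segment of length $r/2$ issuing from $x_{k+1}$. This segment lies within distance $3r/2$ of $\bar x$, and some coordinate varies on it by at least $r/(2\sqrt n)$.

Take a grid of coordinate hyperplanes with spacing $r/(2\sqrt n)$, shifted so that none contains a vertex of $C$. At most $n(6\sqrt n+1)\le7n^{3/2}$ of them pass within distance $3r/2$ of $\bar x$, and each of our faces meets one of these. A hyperplane $H$ that contains no vertex and meets a face also meets its relative interior. Distinct faces that meet $H$ therefore give distinct faces of $C\cap H$, which is an $(n-1)$-dimensional polytope with at most $\ell$ facets. The given interval thus accounts for at most $7n^{3/2}N(\ell,n-1)$ iterations. Altogether,
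$$S\le\frac\Phi D+N(\ell,n)+7n^{3/2}N(\ell,n-1)\left(1+\frac\Phi D\right).$$
Since $D$ is a constant multiple of $\varepsilon^2$, this proves (17). □

**COROLLARY 4.** *Assume that* (AS.1)–(AS.3) *hold and that the algorithm does not stop. Then every limit point of the iterates is critical.*

*Proof.* Let $x_*$ be a noncritical limit point. The criticality measure is at least some $\varepsilon\in(0,1]$ at all feasible points within some distance $2R>0$ of $x_*$. Since $f(x_k)$ decreases to $f(x_*)$, we can choose $j$ such that
$$\|x_j-x_*\|<R,\qquad f(x_j)-f(x_*)<\mu\theta\varepsilon\min[R,\varepsilon].$$
If $k\ge j$ and $\|x_k-x_*\|\le2R$, then (16) implies that $\mu\theta\varepsilon\|x_{k+1}-x_k\|\le f(x_k)-f(x_{k+1})$. By induction, all later iterates stay within distance $R$ of $x_j$. Hence $h_k\ge\varepsilon$ for all $k\ge j$, which contradicts Theorem 3 applied from iteration $j$. □

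### 3.3. Sharpness of the upper bound

We now build polytopes on which the Cauchy point advances by one vertex at a time.

Let $V$ be a finite set of points, let $x,x'\in V$, and put $d=x'-x$. We say that a vector $g$ *steers $x$ to $x'$* if $g^Td<0$ and, with $t_1=-\|d\|^2/g^Td$,
$$(d+t_1g)^T(z-x')>0\quad\text{for all }z\in V\setminus\{x,x'\}.\tag{22}$$
This property survives small perturbations of $g$ and of the points of $V$, including perturbations into additional dimensions.

**LEMMA 5.** *Let $V$ be the vertex set of $C$, and assume that $g$ steers $x$ to $x'$. Then $P[x-tg]=x+(t/t_1)d$ for $0\le t\le t_1$, and $P[x-tg]=x'$ for all $t>t_1$ sufficiently close to $t_1$.*

*Proof.* For $t\le t_1$ and $y=x+(t/t_1)d$, we have $y-(x-tg)=(t/t_1)(d+t_1g)$. This vector is orthogonal to $d$, so (2) follows from (22). For $t>t_1$, condition (2) at $y=x'$ reads $(d+tg)^T(z-x')\ge0$. When $z=x$, the left-hand side is $-(t-t_1)g^Td>0$. For the remaining vertices, we use (22) and continuity. □

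We need the following result of Bach, Disser, Huiberts and Mosis [2, Theorem 3.6 and Corollary 3.7], stated here after an affine change of coordinates.

*Let $p\ge1$, let $b$ be a positive multiple of $4$, and put $M=b^p-1$. There are a full-dimensional polytope $Q\subset\mathbf R^{2p}$ with $pb$ facets and an affine map into $\mathbf R^2$ that sends the vertices of $Q$ bijectively onto the points $(k,k^2)$, $k=0,\dots,M$.*

In the rest of § 3 we keep this notation, and set
$$\delta=\frac1{4M},\qquad\hat x=(2,-1,0,\dots,0),\qquad\varphi(x)=\tfrac12\|x-\hat x\|^2.$$

**LEMMA 6.** *There is a full-dimensional polytope $K\subset\mathbf R^{2p}$, with $pb$ facets and vertices $v_0,\dots,v_M$, that has the following properties.*

(i) *Each $v_k$ has first coordinate $k\delta$ and norm less than $\frac12$.*

(ii) *For $k=1,\dots,M$, the vector $\nabla\varphi(v_{k-1})$ steers $v_{k-1}$ to $v_k$ with $t_1<1$, and $\nabla\varphi(v_k)^T(v_k-v_{k-1})<0$.*

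(iii) *The vertex $v_M$ minimizes $\varphi$ on $K$.*

*Proof.* We first work in the plane, with $v(s)=(s,s^2)$ and $g(s)=\nabla\varphi(v(s))=(s-2,s^2+1)$. We have
$$g(s)^T(1,\sigma)<-1\qquad(0\le s\le\tfrac14,\ 0\le\sigma\le\tfrac12).\tag{23}$$
For a given $k$, let
$$s=(k-1)\delta,\qquad s'=k\delta,\qquad\sigma=s+s',\qquad\lambda=1+2\sigma-ss'>0.\tag{24}$$
Then $d=v(s')-v(s)=\delta(1,\sigma)$. By (23), both $g(s)^Td$ and $g(s')^Td$ are negative, and $t_1<\delta(1+\sigma^2)<1$. The vector $g(s)+d/t_1$ is the component of $g(s)$ orthogonal to $d$, and direct calculation gives
$$g(s)+\frac d{t_1}=\frac{\lambda}{1+\sigma^2}(-\sigma,1),\qquad(-\sigma,1)^T(v(j\delta)-v(s'))=(j\delta-s)(j\delta-s').\tag{25}$$
The last product is positive for $j\ne k-1,k$, which is (22). Moreover, (23) shows that
$$g(\tfrac14)^T\big(v(j\delta)-v(\tfrac14)\big)=(j\delta-\tfrac14)\,g(\tfrac14)^T(1,j\delta+\tfrac14)>0\qquad(j<M).\tag{26}$$

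Now take two affine functions on $\mathbf R^{2p}$ that map the vertices of $Q$ to the points $v(k\delta)$. Complete them to an affine coordinate system, and multiply the additional coordinates by $\tau>0$. Let $K$ be the image of $Q$ in these coordinates. As $\tau\to0$, its vertices tend to $(v(k\delta),0,\dots,0)$. The finitely many strict inequalities above therefore hold for $K$ when $\tau$ is small. □

The next construction makes the algorithm run along half of this chain of vertices again and again. One extra variable counts the repetitions. It also turns each pause of the path into a strict local minimizer.

**THEOREM 7.** *Let $\varepsilon\in(0,\frac1{16}]$, $\beta_1=1$ and $\nu\Delta_0\ge1$. There are a polytope in $\mathbf R^{2p+1}$ with $pb+2$ facets, an infinitely differentiable function $f$ and a starting point with the following properties. The norm of $\nabla^2f$ on $C$ and the gap $f(x_0)-\min_Cf$ are bounded by an absolute constant $c_3$. Every run of the algorithm with exact Hessians satisfies*
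$$h_k\ge\varepsilon\quad\text{for all }k<\tfrac12b^p\varepsilon^{-2}.$$

*Proof.* We construct a problem with $h_k\ge\frac18$, assuming that $\nu\Delta_0\ge2$, and rescale it at the end.

Let $J=\lceil\varepsilon^{-2}\rceil$ and $M'=(M-1)/2$, so that $M'\delta<\frac18$. Take $C=K\times[-1,J+1]$, with points written $(x,a)$, and let $[x]_1$ denote the first coordinate of $x$. Choose a smooth function $\pi$ of one variable that vanishes near $M'\delta$ and satisfies
$$\pi(i\delta)=0,\qquad\pi'(i\delta)=2^i/\delta\qquad(0\le i<M').$$
For a small $\zeta>0$, define
$$\begin{aligned}\varphi_1(x,u)&=\varphi(x)+\tfrac12u^2+\zeta u\,\pi([x]_1),\\ \varphi_2(x,u)&=\tfrac12\|x-v_0\|^2+\tfrac12(u-1+\tfrac12\zeta)^2+\varphi(v_0)-\kappa,\end{aligned}$$
where now $\kappa=\varphi(v_0)-\varphi(v_M)+\frac12\|v_M-v_0\|^2+\frac12$. When $\zeta=0$, this choice gives
$$\varphi_2(v_M,0)=\varphi_1(v_M,0),\qquad\varphi_2(v_0,1)=\varphi_1(v_0,0)-\kappa.\tag{27}$$

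Fix two smooth cutoff functions, independently of all parameters. The first, $\chi$, equals $1$ on $(-\infty,\frac16]$ and $0$ on $[\frac15,\infty)$. The second, $\psi$, equals $1$ on $[-\frac14,\frac14]$ and has support in $(-\frac12,\frac12)$. Put
$$\Psi(x,u)=\psi(u)\big[\chi([x]_1)\varphi_1(x,u)+(1-\chi([x]_1))\varphi_2(x,u)+\kappa u\big],$$
$$f(x,a)=-\kappa a+\sum_{j\in\mathbf Z}\Psi(x,a-j).$$
For $|u|\le\frac14$, the value $f(x,j+u)+\kappa j$ equals $\varphi_1(x,u)$ if $[x]_1\le\frac16$, and $\varphi_2(x,u)$ if $[x]_1\ge\frac15$. For small $\zeta$, the quantities $\kappa$, $|f+\kappa a|$ and $\|\nabla^2f\|$ are bounded on $C$ by an absolute constant.

We show that, for $0\le j<J$, the algorithm takes $M'+2$ iterations to go from $(v_0,j-\frac12\zeta)$ to $(v_0,j+1-\frac12\zeta)$. We first determine the trial points, and then check that they are accepted. All the estimates are independent of $j$.

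Suppose that the iterate is $(v_i,j+u)$, where
$$i<M',\qquad-2^i\zeta<u<0.\tag{28}$$
The last component of the gradient is $u$, and the other components tend to $\nabla\varphi(v_i)$ as $\zeta\to0$. The projection acts separately on the two factors of $C$. By Lemmas 5 and 6, if $\zeta$ is small, the first component of the path runs along the segment to $v_{i+1}$, arrives at a time $t_1<1$, and pauses there. The last component is $j+(1-t)u$. Lemma 6(ii) also shows that $q'(t)<0$ on $[0,t_1)$ for small $\zeta$.

At the points $(v_{i+1},j+\tilde u)$ of the edge $\{v_{i+1}\}\times[-1,J+1]$, the model equals $\frac12(\tilde u+2^i\zeta)^2$ plus a constant. Hence (28) gives
$$q'(t_1+)=-u\,[(1-t_1)u+2^i\zeta]>0.$$
The Cauchy point is thus reached at $t_1$, and its face is this edge. By (9), and (7) with $\beta_1=1$, the trial point is $(v_{i+1},j+\tilde u)$ with
$$|\tilde u+2^i\zeta|\le(1-t_1)u+2^i\zeta<2^i\zeta.$$
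Therefore $-2^{i+1}\zeta<\tilde u<0$. After $M'$ such steps we reach a point $(v_{M'},j+u)$ with $u<0$.

In the next two iterations the Hessian is the identity. In that case, (6) gives
$$q'(t)=-(1-t)\|d'(t)\|^2,$$
and the point of the path at $t=1$ is the unique minimizer of the model over $C$. If the path does not pause before $t=1$, this point is the Cauchy point, and $\beta_1=1$ makes it the trial point as well. From $(v_{M'},j+u)$ there is no pause because $u\ne0$, and Lemma 6(iii) gives the trial point $(v_M,j)$. From there, the path is the straight segment to $(v_0,j+1-\frac12\zeta)$.

All these Cauchy steps are shorter than $2$. As $\zeta\to0$, the predicted decreases stay bounded away from zero, while the model errors at the trial points tend to zero; for the last two steps this follows from (27). For small $\zeta$, every iteration is therefore very successful, and the trust region never restricts the Cauchy point.

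At an iterate $(v_i,j+u)$ with $i\le M'$, the criticality measure tends to $\|v_M-v_i\|>\frac18$ as $\zeta\to0$. At $(v_M,j)$ it is at least $1-\frac12\zeta$. Starting from $(v_0,-\frac12\zeta)$, we thus obtain $J(M'+2)\ge\frac12b^p\varepsilon^{-2}$ iterations with $h_k\ge\frac18$.

Finally, replace $C$ by $8\varepsilon C$ and $f$ by $(8\varepsilon)^2f(\cdot/(8\varepsilon))$. Paths, steps and criticality measures are multiplied by $8\varepsilon$, while Hessians and the ratios $\rho_k$ are unchanged. The condition on the radius becomes $\nu\Delta_0\ge16\varepsilon$, which holds. The range of the objective on the feasible set has length $O(\varepsilon^2J)=O(1)$. □

With $b=4$, Theorem 7 gives $2^{n-2}\varepsilon^{-2}$ iterations for $2n$ inequalities in any odd dimension $n\ge3$. In fixed dimension, we obtain the exact order.

**COROLLARY 8.** *Fix $n\ge3$. Consider any algorithm of § 2 that uses exact Hessians and the first local minimizer, has $\beta_1=1$ and $\nu\Delta_0\ge1$, and enforces* (AS.3). *Consider all problems satisfying* (AS.1)–(AS.2) *for which $\|\nabla^2f\|$ on $C$ and $f(x_0)-\min_Cf$ are at most $c_3$. For $\ell\ge2n+4$ and $0<\varepsilon\le\frac1{16}$, the largest number of iterations needed to find an $\varepsilon$-critical point is*
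$$\Theta\left(\ell^{\lfloor n/2\rfloor}+\ell^{\lfloor(n-1)/2\rfloor}\varepsilon^{-2}\right),\tag{29}$$
*with constants independent of $\ell$ and $\varepsilon$.*

*Proof.* The upper bound is Theorem 3. For the lower bound, it suffices to attain each term separately.

An example can be raised by one dimension, at the cost of two facets, by adding a variable in $[0,1]$ to the problem and adding this variable to the objective. If it starts at zero, it is zero at every Cauchy point and, by (9), at every iterate. For a given $p\le n/2$, let $b$ be the largest multiple of $4$ with $pb\le\ell-4$. Then $b\ge\ell/(4p)$.

Theorem 7 with $p=\lfloor(n-1)/2\rfloor$ gives the second term of (29). For the first term, take $p=\lfloor n/2\rfloor$ and minimize $\varphi$ on $K$, starting from $v_0$. (We may assume that $c_3$ is large enough to include this problem.) The model is exact. By Lemmas 5 and 6, the first local minimizer on the path from $v_k$ is the vertex $v_{k+1}$, and (9) forces $x_{k+1}=v_{k+1}$. Hence $h_k=\|v_M-v_k\|>\frac18$ for all $k<\frac12b^p$. □

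Only this last example relies on stopping at a pause of the path. It is not needed for odd $n$, because the second term of (29) then dominates.

### 3.4. Convex quadratic programs

Theorem 7 uses a nonconvex objective and requires $\beta_1=1$. We now show that neither is needed for exponential behaviour, even if the search continues beyond pauses.

The idea is to attach a very short edge to each vertex of the chain. The path leaves the vertex along this edge, which is downhill for the old gradient but uphill for the objective.

**THEOREM 9.** *Let $p\ge1$, $n=4p+1$, $M=4^p-1$ and $\omega\in(0,1)$. There are a polytope $C$ with $2n-2$ facets in the ball of radius $\frac12$ about the origin of $\mathbf R^n$, a quadratic $f$ with $\|\nabla^2f-I\|=\omega$, and a starting vertex with the following property. Every run of the algorithm with exact Hessians and $\nu\Delta_0\ge1$ takes exactly $M=2^{(n-1)/2}-1$ iterations to reach the solution $x_*$, and*
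$$\|x_k-x_*\|\ge\tfrac14(1-k/M)\qquad(0\le k\le M).$$

*Proof.* Take $b=4$ and $f(x)=\varphi(x)+\omega[x]_1[x]_3$. We first work in $\mathbf R^3$. For $k=0,\dots,M$, with $s,s',\sigma,\lambda$ as in (24), define
$$v_k=(s',s'^2,0),\qquad w_k=(\omega s\sigma,\,-\omega s,\,\lambda),\qquad y_k=(1,2s',0),$$
$$u_k=v_k+\zeta(w_k+\xi y_k).$$
Let $V$ consist of the points $v_k$ and $u_k$. We will choose $\xi>0$ small, and then $\zeta>0$ small.

For $1\le k\le M$, write
$$d=v_k-v_{k-1},\qquad e=u_k-v_k,\qquad g=\nabla f(v_{k-1}),\qquad g'=\nabla f(v_k).$$
Thus $g=(s-2,s^2+1,\omega s)$. We claim that the following four properties hold.

(a) The vector $g$ steers $v_{k-1}$ to $v_k$, and $g'^Td<0$.

(b) $g^Te<0<g'^Te$.

(c) With $t_2=-d^Te/g^Te$, we have $t_2>t_1$ and $(d+t_2g)^T(z-v_k)>0$ for all $z\in V\setminus\{v_k,u_k\}$.

(d) $\nabla f(v_M)^T(z-v_M)>0$ for all $z\in V\setminus\{v_M\}$.

We begin with (a). Both $g^Td$ and $g'^Td$ are negative by (23), and (25) gives
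$$\hat g:=g+\frac d{t_1}=\frac\lambda{1+\sigma^2}(-\sigma,1,0)+(0,0,\omega s).$$
For $j\ne k-1,k$, inequality (22) holds at $v_j$ by (25), and hence at $u_j$ when $\zeta$ is small. It holds at $u_k$ because
$$\hat g^Tw_k=0,\qquad\hat g^Ty_k=\frac{\lambda\delta}{1+\sigma^2}>0.$$
Since $\hat g^Td=0$, it holds at $u_{k-1}$ for small $\xi$, provided that $\hat g^Tw_{k-1}>0$. Let $s_-,\sigma_-,\lambda_-$ be the quantities (24) for the index $k-1$. Then
$$\hat g^Tw_{k-1}=\omega\left[s\lambda_--s_-\lambda\,\frac{1+\sigma\sigma_-}{1+\sigma^2}\right].$$
For $k=1$ we have $s=0$, $s_-=-\delta$ and $\sigma\sigma_-=-\delta^2$, so the bracket is positive. For $k\ge2$ we have $s_-\ge0$ and $0<\sigma_-<\sigma$, so the bracket is at least
$$s\lambda_--s_-\lambda=\delta+2\delta^2+s_-s\,\delta>0.$$
This proves (a).

For (b), note that $d^Tw_k=0$ and $\hat g^Tw_k=0$, whence $g^Tw_k=0$. Therefore $g^Te=\zeta\xi\,g^Ty_k$, which is negative by (23). On the other hand, $g'-g=d+(0,0,\omega\delta)$, so $g'^Tw_k=\omega\delta\lambda>0$. Hence $g'^Te>0$ for small $\xi$.

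For (c), observe that $t_2=-d^Ty_k/g^Ty_k$ depends on neither $\xi$ nor $\zeta$. The function $t\mapsto(d+tg)^Te$ is decreasing by (b), positive at $t_1$ by (a), and zero at $t_2$. Thus $t_2>t_1$. Since $d+t_2g$ is orthogonal to $y_k$, its first two components are $\beta(-2s',1)$ for some scalar $\beta$, and
$$(d+t_2g)^T(v_j-v_k)=\beta\,(j-k)^2\delta^2.$$
For $j=k-1$ the left-hand side equals $-(t_2-t_1)g^Td>0$, so $\beta>0$. This proves (c) at the points $v_j$, and hence at the points $u_j$ with $j\ne k$ when $\zeta$ is small.

Finally, (d) follows from (26) at $v_j$ and, for small $\zeta$, at $u_j$, whenever $j<M$. At $u_M$ it is part of (b).

We now lift $V$ to a polytope with few facets. Consider the join of two copies of $Q$, that is, the convex hull of
$$Q\times\{0\}\times\{0\}\quad\text{and}\quad\{0\}\times Q\times\{1\}$$
in $\mathbf R^{2p}\times\mathbf R^{2p}\times\mathbf R$. It has dimension $n$ and $8p=2n-2$ facets, and its vertices are those of the two copies. The coordinates of $v_k$ and $u_k$ are polynomials of degree at most two in $k$. There are therefore affine maps that send the $k$th vertex of the first copy to $v_k$, and that of the second copy to $u_k$. The two copies lie in skew affine subspaces, so these maps are restrictions of a single affine map $\mathbf R^n\to\mathbf R^3$. This map is onto because $V$ is not contained in a plane.

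As in Lemma 6, we complete this map to an affine coordinate system and multiply the additional coordinates by a small $\tau>0$. Let $C$ be the image of the join, and keep the names $v_k$ and $u_k$ for its vertices. Properties (a)–(d) consist of finitely many strict inequalities, so they continue to hold. For small $\zeta$ and $\tau$, all vertices have norm less than $\frac12$. By (d), the solution is $x_*=v_M$.

The model is exact, so every $\rho_k$ equals $1$ and the radius never decreases. Consider the path from $v_{k-1}$. By (a) and Lemma 5, it reaches $v_k$ at time $t_1$, with $q'<0$ on the way. Condition (2) holds at $v_k$ for $t=t_1$ and, by (c), for $t=t_2$. It therefore holds for all intermediate $t$, and the path rests at $v_k$ on $[t_1,t_2]$.

For $t$ slightly larger than $t_2$, let
$$y=v_k-(t-t_2)\frac{g^Te}{\|e\|^2}\,e.$$
This point lies between $v_k$ and $u_k$, and $y-(v_{k-1}-tg)$ is orthogonal to $e$. By (c) and continuity, (2) holds at $y$, so $y$ is the point of the path. By (b), the model strictly increases on this piece.

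Every permitted value of $t^C$ thus lies in $[t_1,t_2]$, and the Cauchy point is the vertex $v_k$. Condition (9) leaves no other trial point. By induction $x_k=v_k$ for all $k\le M$, and the bound on $\|x_k-x_*\|$ follows from the first coordinates. □

These programs are easy for gradient projection with a unit steplength. Since $P$ is nonexpansive,
$$\|P[x-\nabla f(x)]-x_*\|\le\omega\|x-x_*\|.$$
The very first projected path therefore contains a point within distance $\omega$ of the solution. The search does not reach that point, because it stops at the start of the third piece of the path.

## 4. Conclusions and perspectives

The theory of [9] cannot be transferred to linear constraints with its definition of the Cauchy point unchanged. The most natural implementation may fail. Condition (16) repairs convergence, but the number of iterations is then governed by the face counts of polytopes and of their hyperplane sections, and can be exponential even on well-conditioned convex problems. The Goldstein and Armijo conditions adopted in [3], [8] and [16] therefore do more than save work in the search: they remove both the failure and this dependence on the constraints.

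None of this contradicts the results of [9] for boxes. Our examples also depend on special data, namely an exact orthogonality at the limit points in Theorem 1 and very thin polytopes in Theorems 7 and 9. We make no claim about typical or randomly perturbed problems.

Several questions remain. We have proved Theorem 3 only without scaling and for bounded Hessian approximations, whereas [9] allows variable diagonal scalings and some growth in $\|B_k\|$. For even $n$, we do not know whether the first term of (29) is still needed when the search continues beyond pauses. Finally, when the dimension is free, our upper and lower bounds are both exponential in $\ell$, but with different bases.
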